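# Budgeted Bandits with Multiple Plays: An $o(L)$ Optimality Gap Is W[1]-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play budgeted multi-armed bandit (MP-BMAB) problem, a player pulls $L$ independent arms per round, collecting random rewards and paying random costs until a budget $B$ is spent. Xia *et al.* showed that always pulling the set of arms with the best reward-to-cost ratio $\varrho^*$ loses at most $2L\varrho^*$ against the optimal policy. We ask how far this guarantee can be improved when the budget and the finitely supported distributions are known. The worst-case loss of the greedy policy is exactly $(L+1)\varrho^*$. Our main result is that, under randomized reductions, guaranteeing a loss of $o(L)\varrho^*$ in polynomial time is W[1]-hard, and guaranteeing $L^{1-\delta}\varrho^*$ is NP-hard. This holds with constant rewards and for any prescribed polynomial number of rounds. We also show that hard budgets are rare: for fixed $\epsilon>0$, a quasi-polynomial-time policy loses at most $(3\varrho^*+1)\epsilon$ on average over any budget interval of length $L$. Running times are measured in the input length plus the ratio of $B+1$ to the smallest mean cost.

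## 1 Introduction

A budgeted multi-armed bandit charges the player for every pull and stops when her money runs out. The model has been studied with deterministic costs [Tran-Thanh *et al.*, 2012] and with random costs [Ding *et al.*, 2013]. In the MP-BMAB problem of [Xia *et al.*, 2016], each round consists of $L$ distinct arms, called a *super arm*. Performance is measured against the best adaptive policy that knows all the distributions.

That benchmark is complicated, so [Xia *et al.*, 2016] first approximate it by a greedy policy $\mathcal M_g$, which repeats the super arm with the best ratio $\varrho^*$. Their Lemma 1 bounds the resulting loss by $2L\varrho^*$, and their learning policy then imitates $\mathcal M_g$. They motivate this step by the NP-hardness of unbounded knapsack. However, that hardness concerns exact optimality with deterministic costs, where a loss of at most 1 is easy to achieve (Section 5.2). It leaves open whether an efficient policy must give up an amount proportional to $L$.

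Later work treats adversarial rewards and costs [Zhou and Tomlin, 2018], and matroid constraints with several resources [Sankararaman and Slivkins, 2018]. Those results bound the cost of learning and do not settle this question.

The closest computational results concern stochastic knapsack problems. Overflow probabilities are #P-hard to compute [Kleinberg *et al.*, 1997], and some exact questions about adaptive policies are PSPACE-hard [Dean *et al.*, 2004]. Hardness of approximation is known when the selected set must also satisfy deterministic knapsack constraints [Li and Deshpande, 2011; Liu, 2026]. On the positive side, [Li and Yuan, 2013] give approximation schemes with capacity $(1+\epsilon)B$, both for selecting one set and for the single-play problem. [De, 2018] selects one set without extra capacity for several classes of distributions. In an MP-BMAB, arms can be reused and a super arm is constrained only by its size. To our knowledge, no computational lower bound growing with $L$ was known in this setting.

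Our results fall into three groups.

**Lower Bound:** No polynomial-time policy guarantees a loss of $o(L)\varrho^*$ (at a computable rate) unless Clique has a randomized fixed-parameter algorithm. A hard one-round problem is not enough to prove this for long horizons, because a player with spare rounds can try a super arm piece by piece and react to each outcome. We therefore make every round a separate chance to save the cost of one final round. The odds are best when the pulled arms encode a clique, and spreading those arms over several rounds wastes chances.

**Policy Design:** We determine the worst-case loss of $\mathcal M_g$, which is $(L+1)\varrho^*$. Its loss can stay near $L\varrho^*/2$ even after averaging over budgets. We give a policy whose average loss is at most $(3\varrho^*+1)\epsilon$, in quasi-polynomial time for fixed $\epsilon$. On instances of size polynomial in $L$, it achieves average loss $O(L^\delta\varrho^*+1)$ in polynomial time, for any fixed $\delta>0$. This policy needs to know the distributions and the budget.

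**Special Cases:** With Bernoulli costs, loss $\epsilon$ is achievable at every budget in quasi-polynomial time. With deterministic costs, loss 1 is achievable in polynomial time.

All these results concern the part of the regret that remains when the distributions are known. They do not change the coefficient of $\ln B$ in the learning problem.

## 2 The Problem

There are $K\ge2$ arms. At round $t$ the player selects a super arm $I_t$ and observes a reward and a cost $(r_i(t),c_i(t))\in[0,1]^2$ for each $i\in I_t$. These pairs are independent across arms and rounds, and identically distributed across rounds. The reward and cost of one arm may be dependent. Their means are $\mu_i^r,\mu_i^c\in(0,1)$, and we put $\lambda=\min_i\mu_i^c$. The reward of a round is credited exactly when the total cost, including that round, is at most $B$.

Let $R_I$ and $C_I$ be the total reward and total cost of one pull of $I$. Let $\varrho^*=\max_I \mathbb ER_I/\mathbb EC_I$, attained at $I_*$. Let $R^*(B)$ be the optimal expected reward, with $R^*(B)=0$ for $B<0$. The *gap* of a policy is $R^*(B)$ minus its expected reward. This is the regret of [Xia *et al.*, 2016]. We use a different word because our policies may know the distributions.

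**Fact 1 (Lemma 1 of [Xia *et al.*, 2016])** *We have $R^*(B)\le(B+L)\varrho^*$. The policy $\mathcal M_g$, which always pulls $I_*$, earns at least $(B-L)\varrho^*$ in expectation.*

For computational statements, the distributions have finite support and all data are rationals written in binary. The *size* of an instance is
$$N=\text{input length}+\lceil (B+1)/\lambda\rceil .$$
A policy receives the whole input and may randomize. It is *polynomial-time* if each decision takes time $N^{O(1)}$. Including $B/\lambda$ in $N$ allows time polynomial in the expected number of rounds, which strengthens our lower bound.

The Clique problem asks whether an $n$-vertex graph has $m$ pairwise adjacent vertices. It is NP-complete, and W[1]-complete with parameter $m$ [Downey and Fellows, 1995]. An $f(m)n^{o(m)}$-time algorithm for it would refute the Exponential Time Hypothesis (ETH) [Chen *et al.*, 2006].

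## 3 Pulling Policies

We first find the exact guarantee of the greedy policy. We then describe a policy that plans over a short list of super arms.

### 3.1 The Exact Gap of $\mathcal M_g$

**Theorem 1** *For $B\ge0$ we have $R^*(B)\le(B+1)\varrho^*$. Hence the gap of $\mathcal M_g$ is at most $(L+1)\varrho^*$. For every $L$, the factor $L+1$ is best possible.*

The proof is in Appendix A. Its example also shows that the gap of $\mathcal M_g$, averaged over $B\in[0,L]$, can exceed any number below $L\varrho^*/2$.

### 3.2 The Shortlist Policy

Dynamic programming over all $\binom KL$ super arms is too slow. We treat two super arms as interchangeable if their outcomes look alike after a small amount of noise is added to the cost.

The policy has rational parameters $a\in(0,L]$ and $\epsilon\in(0,1]$. Put
$$H=\Big\lceil\frac2\lambda\Big(\frac BL+\frac{4L}{\epsilon\lambda}\Big)\Big\rceil,\qquad Q=\Big\lceil\frac{2LH}{a}\Big\rceil,\qquad s=\frac{\epsilon}{4HL^2},$$
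$$\tau=\frac{\epsilon}{4HK(LH+2/s)},\qquad \eta=\frac{\tau}{6LQ},\qquad d=\lceil\log_2(1/\eta)\rceil .$$
Round each arm's cost up to a multiple of $1/Q$, and let $\bar C_I$ be the rounded total. Let $X\in[0,a/2]$ be a sum of $d$ independent variables, each uniform on the multiples of $1/Q$ in $[0,a/(2d)]$. Write $\phi$ for the law of $X$.

For sets $I,J$ of at most $L$ arms and $z\in\{0,s\}$, define
$$\nu_I^z(x)=\mathbb E\Big[\mathbb I\{\bar C_I=x\}\prod_{i\in I}(1-zr_i)\Big],\qquad \operatorname{dist}(I,J)=\max_{z\in\{0,s\}}\|(\nu_I^z-\nu_J^z)*\phi\|_1 .$$
The measure $\nu^0_I$ records the cost, and $\nu^s_I$ records how the reward depends on it. By independence, each is a convolution of one sub-probability measure per arm.

**Algorithm 1: Shortlist**

1. Set $\mathcal F_{0,0}=\{\emptyset\}$, with all other lists initially empty.
2. For $i=1,\dots,K$ and $l=0,\dots,L$, greedily select from $\mathcal F_{i-1,l}\cup\{J\cup\{i\}:J\in\mathcal F_{i-1,l-1}\}$ a maximal family $\mathcal F_{i,l}$ whose pairwise distances exceed $\tau$. Put $\mathcal F=\mathcal F_{K,L}$.
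3. Set $\hat V_0=0$. For $h\le H$ and $b\le B$, tabulate
$$\hat V_h(b)=\max_{J\in\mathcal F}\mathbb E\big[R_J\mathbb I\{\bar C_J\le b\}+\hat V_{h-1}(b-\bar C_J)\big].\tag{1}$$
4. At round $t\le H$, pull a maximizer in (1) for $h=H-t+1$, where $b$ is the budget minus the rounded costs so far. After round $H$, pull any super arm.

Equation (1) defines $\hat V_h$ on all of $\mathbb R$. This function is nondecreasing, takes values in $[0,Lh]$, vanishes for $b<0$, and depends only on $\lfloor Qb\rfloor$. One finite table therefore serves every real budget $b\le B$.

## 4 Theoretical Analysis

### 4.1 Lower Bound for Efficient Policies

Fix any polynomially bounded, polynomial-time computable function $T(L)$ with positive integer values. It prescribes the number of rounds. Let $\mathscr I$ be the class of instances in which:

1. every reward equals $1/2$ and every cost lies in $[1/4,3/4]$;
2. $\varrho^*=1$ and $|B-T(L)L/2|\le1$;
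3. $N\le L^c$, where $c$ is a sufficiently large constant depending only on $T(\cdot)$.

**Theorem 2** *The following statements hold for randomized policies that know the distributions and the budget.*

*(a) Let $\psi$ be computable and nonincreasing, with $\psi(L)\to0$. If a polynomial-time policy has gap at most $\psi(L)L$ on $\mathscr I$, then Clique has a randomized $f(m)n^{O(1)}$-time algorithm.*

*(b) Let $\delta>0$. If a polynomial-time policy has gap at most $L^{1-\delta}$ on $\mathscr I$, then NP $=$ RP. If a quasi-polynomial-time policy does, then NP has randomized quasi-polynomial-time algorithms.*

*(c) If a policy that is given $\epsilon$ has gap at most $\epsilon L$ on $\mathscr I$ and takes time $f(\epsilon)N^{o(\epsilon^{-1/8})}$, with $f$ computable, then the randomized ETH fails.*

Thus, under the standard assumption in (a), $\mathcal M_g$ has the optimal order of gap among polynomial-time policies. Learning policies have less information, so the theorem applies to their regret as well.

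*Proof.* Take a graph on $[n]$ and $3\le m\le n$, and put $k=\binom m2$. Fix $L\ge n^2$ and $T=T(L)$.

∘ *Step 1: Encode cliques by comparisons.* A *claim* chooses two positions in $[m]$ and assigns to them the two endpoints of an edge. Two claims are *compatible* if they never assign different vertices to the same position. A *certificate* is a set of $k$ pairwise compatible claims.

Distinct claims on the same pair of positions are incompatible. So a certificate covers all $k$ pairs, and the vertices it assigns form an $m$-clique. Conversely, every $m$-clique gives a certificate.

If claim $v$ assigns vertex $x$ to position $j$, put $\alpha_v(j)=\beta_v(j)=x$. For its other positions put $\alpha_v(j)=1$ and $\beta_v(j)=n$. Then a set $S$ of $k$ claims is a certificate exactly when
$$\alpha_v(j)\le\beta_u(j)\quad\text{for all distinct }u,v\in S\text{ and all }j\in[m].\tag{2}$$
This is a version of the encoding of Clique by boxes, as in [Chan, 2010].

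∘ *Step 2: Turn comparisons into odds.* Put
$$A=4nm,\qquad Z=2kA,\qquad p=\frac1{2k^2},\qquad q=\frac1{64kT}.$$
Independently for each claim $v$, draw $j$ uniformly from $[m]$ and set
$$\ell_v=A+2(nj+\alpha_v(j)),\qquad w_v=A+2(nj+\beta_v(j))+1 .$$
Then, with a further independent draw, set
$$Y_v=\begin{cases}-(k-1)Z-w_v&\text{with probability }q\quad\text{(a rebate)},\\ Z+\ell_v&\text{with probability }(1-q)p\quad\text{(a surcharge)},\\ Z&\text{otherwise.}\end{cases}$$
These variables are integers with $|Y_v|\le kZ$ and $\mathbb EY_v\ge(1-q)Z-qkZ>0$.

**Lemma 3** *Let $\omega=q/(4k^2m^2)$. There is a number $\pi\in[\omega,kq]$ such that $\mathbb P\{\sum_{v\in S}Y_v<0\}=\pi$ for every certificate $S$, while $\mathbb P\{\sum_{v\in S}Y_v\le0\}\le\pi-\omega$ for every other nonempty set $S$ of claims.*

The lemma covers sets of every size. Its proof is in Appendix B.

∘ *Step 3: Build the bandit.* Put $\Gamma=LTkZ$ and $\xi=1/(4\Gamma^{T+1})$. There are $L$ *neutral* arms with deterministic cost $1/2$. For each claim $v$ and each *level* $l\in[T]$, there is an independent arm whose cost is distributed as
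$$1/2+\xi\Gamma^lY_v .$$
All rewards equal $1/2$, and $B=TL/2-\xi$.

Every cost is within $1/(4LT)$ of $1/2$. Since $\mathbb EY_v>0$, the neutral arms form the unique $I_*$, with $\varrho^*=1$ and $\lambda=1/2$. The instance can be written down in time $L^{O(1)}$ and belongs to $\mathscr I$.

Call $\Gamma^lY_v$ the *excess* of a pull. Neutral pulls have excess zero. The budget always covers $T-1$ rounds and never covers $T+1$. It covers $T$ rounds exactly when their total excess is negative, and we call this event a *win*. Every policy therefore has expected reward
$$\frac L2\big(T-1+\mathbb P\{\text{win}\}\big).\tag{3}$$
Moreover, fewer than $LT$ pulls of levels below $l$ have total excess smaller than $\Gamma^l$ in absolute value. They cannot change the sign of a nonzero total from level $l$.

∘ *Step 4: A small gap reveals a clique.* Suppose a certificate exists. Consider the following policy. At round $t$, if the accumulated excess is negative, pull the neutral arms. Otherwise pull the level-$t$ arms of the certificate together with $L-k$ neutral arms. Each such attempt makes the accumulated excess negative with probability at least $\pi$, whatever happened before. This policy wins with probability at least $1-(1-\pi)^T$.

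Now take any policy $\mathcal A$. Call a super arm *revealing* if its claims at the highest level it contains form a certificate. Let $\mathcal E$ be the event that $\mathcal A$ selects a revealing super arm in the first $T$ rounds. Let $\mathcal A'$ follow $\mathcal A$ until that selection, and pull only neutral arms from that round on.

A round can have negative excess only if its highest-level variables $Y_v$ sum to at most zero. By Lemma 3, each round of $\mathcal A'$ has negative excess with conditional probability at most $\pi-\omega$. A win requires at least one such round. The two policies agree outside $\mathcal E$, so
$$\mathbb P\{\mathcal A\text{ wins}\}\le\mathbb P(\mathcal E)+1-(1-\pi+\omega)^T .$$
Since $T\pi\le1/64$ and $k\le m^2/2$,
$$(1-\pi+\omega)^T-(1-\pi)^T\ge T\omega(1-\pi)^{T-1}\ge\frac{T\omega}2=\frac1{512k^3m^2}\ge\frac1{64m^8}.$$
This bound depends on neither $T$ nor $n$. Together with (3), it gives
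$$\text{gap of }\mathcal A\le\frac{L}{256m^8}\quad\Longrightarrow\quad\mathbb P(\mathcal E)\ge\frac1{128m^8}.\tag{4}$$

∘ *Step 5: Extract the algorithms.* Simulate the first $T$ rounds of $\mathcal A$ independently $128m^8$ times, and accept if a revealing super arm appears. This never accepts a graph without an $m$-clique. If a clique exists and the premise of (4) holds, it accepts with probability at least $1-1/e$. Sampling the rational probabilities with polynomially many fair bits keeps this above $1/2$.

For (a), compute the least $L_0$ with $\psi(L_0)\le1/(256m^8)$ and take $L=\max\{L_0,n^2\}$. As $L_0$ depends only on $m$, the total time is $f(m)n^{O(1)}$. This passage from approximation to fixed-parameter tractability is a standard one; see, for example, [Kulik and Shachnai, 2010].

For (b), take $L=(256n^8)^{\lceil1/\delta\rceil}$, which is polynomial in $n$.

For (c), take $L=n^2$ and $\epsilon=1/(256m^8)$. Then $\epsilon^{-1/8}=2m$, so the total time is $f'(m)n^{o(m)}$ for a computable $f'$. $\square$

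In these instances, every super arm has $\Delta^I=\varrho^*\mathbb EC_I-\mathbb ER_I\le1/(4T)$. The sum of these quantities in the regret decomposition (10) of [Xia *et al.*, 2016] is therefore at most $1/2$ for every policy. The loss comes from the additive term $2L\varrho^*$ of that decomposition.

### 4.2 Upper Bound for Most Budgets

Theorem 2 places the budget just below a point where one more round becomes affordable. The next result shows that a lower bound of this strength requires a carefully placed budget. Put $M=N/(\epsilon\min\{a,1\})$.

**Theorem 4** *At every budget $b\in[0,B]$, Algorithm 1 earns at least $R^*(b-a)-\epsilon$ in expectation. If $B\ge L$, its gap averaged over $b\in[B-L,B]$ is at most $3a\varrho^*+\epsilon$. Its running time is*
$$\exp\big(O(\ln^2M+a^{-1}\ln^3M)\big),$$
*and is polynomial in $M$ if $a\ge M^\delta$ for a fixed $\delta>0$.*

Taking $a=\epsilon$ gives average gap at most $(3\varrho^*+1)\epsilon$ in quasi-polynomial time for fixed $\epsilon$. If $N\le L^{O(1)}$, taking $\epsilon=1$ and $a=\lceil L^\delta\rceil$ with $0<\delta<1$ gives average gap $O(L^\delta\varrho^*+1)$ in polynomial time. Under the assumptions of Theorem 2(b), neither guarantee can hold at every budget.

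*Proof.*

∘ *Step 1: Truncate the horizon.* Since $e^{-x}\le1-x/2$ on $[0,1]$, every super arm has $\mathbb Ee^{-C_I/L}\le e^{-\lambda/2}$. By Markov's inequality, round $t$ is credited with probability at most $e^{B/L-t\lambda/2}$ under any policy. The expected reward after round $H$ is thus at most $(2L/\lambda)e^{B/L-H\lambda/2}\le\epsilon/2$.

Let $V_h(b)$ be the optimal expected reward in $h$ rounds. It satisfies (1) with unrounded costs and with the maximum taken over all super arms. We have shown that $V_H(b)\ge R^*(b)-\epsilon/2$ for $b\le B$.

∘ *Step 2: Every super arm has a substitute.* Adding the same new arm to two sets convolves their measures with a common sub-probability measure, which cannot increase their distance. By induction, each $l$-subset of $[i]$ is within distance $i\tau$ of a member of $\mathcal F_{i,l}$. So every super arm $I$ has a substitute $J\in\mathcal F$ with $\operatorname{dist}(I,J)\le K\tau$.

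Fix $1\le h\le H$ and $y\in\mathbb R$. With $X$ independent of the arms, define
$$\Psi(I)=\mathbb E\big[R_I\mathbb I\{\bar C_I+X\le y\}+\hat V_{h-1}(y-\bar C_I-X)\big].$$
Replacing $I$ by $J$ changes the second term by at most $LHK\tau$. For the first term, note that
$$0\le R_I-\frac{1-\prod_{i\in I}(1-sr_i)}s\le\frac{sL^2}2 .$$
Hence the first term equals $s^{-1}\big((\nu_I^0-\nu_I^s)*\phi\big)((-\infty,y])$ plus a number in $[0,sL^2/2]$. Consequently
$$\Psi(I)-\Psi(J)\le K\tau(LH+2/s)+sL^2/2\le\epsilon/(2H).\tag{5}$$

∘ *Step 3: Pay for the noise only once.* We average the Bellman inequality over shifts of the budget, an idea from numerical stochastic control [Krylov, 2000]. We claim that for all $h\le H$ and all real $b$,
$$V_h(b)\le\mathbb E\,\hat V_h\big(b+hL/Q+a/2-X\big)+h\epsilon/(2H).\tag{6}$$
This is trivial for $h=0$. For the induction step put $y=b+hL/Q+a/2$, and let $I$ attain $V_h(b)$. We have $\bar C_I\le C_I+L/Q$ and $X\le a/2$, so $C_I\le b$ implies $\bar C_I+X\le y$. The induction hypothesis and the monotonicity of $\hat V_{h-1}$ now give
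$$V_h(b)\le\Psi(I)+(h-1)\epsilon/(2H).$$
For the substitute $J$, conditioning on $X$ and applying (1) gives $\Psi(J)\le\mathbb E\hat V_h(y-X)$. With (5), this proves (6).

True costs never exceed rounded costs, so the policy earns at least $\hat V_H(b)$. Since $HL/Q\le a/2$, inequality (6) and Step 1 yield
$$\hat V_H(b)\ge V_H(b-a)-\epsilon/2\ge R^*(b-a)-\epsilon .$$

∘ *Step 4: Average over the budget.* Theorem 1 and Fact 1 give $R^*(b)-R^*(b-L)\le(2L+1)\varrho^*$ for $b\ge0$. Therefore
$$\frac1L\int_{B-L}^B\big(R^*(b)-R^*(b-a)\big)\,db=\frac1L\int_{B-a}^B\big(R^*(b)-R^*(b-L)\big)\,db\le3a\varrho^* .$$

∘ *Step 5: Bound the size of the lists.* We use the following lemma, proved in Appendix C.

**Lemma 5** *Let $0<\eta\le1/(2L)$, $\Lambda=\ln(1/\eta)$ and $U>0$. Consider all products of at most $L$ Fourier transforms of sub-probability measures on $[0,1]$. They can be partitioned into $\exp(O((1+U)\Lambda^2))$ classes so that two members of a class differ by at most $\eta$ on $[-U,U]$. If $U\le1/8$, then $\exp(O(\Lambda+\Lambda^2/\ln(1/U)))$ classes suffice.*

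Take $U=4\pi d/a$. (In this step $\pi$ is the circle constant.) Each summand of $X$ is uniform on $w>aQ/(2d)$ consecutive grid points. For $U\le|u|\le\pi Q$, its Fourier transform has modulus at most
$$\frac1{w|\sin(u/2Q)|}\le\frac{\pi Q}{w|u|}\le\frac12 .$$
So $|\hat\phi(u)|\le2^{-d}\le\eta$ in this range.

Suppose that $\hat\nu_I^z$ and $\hat\nu_J^z$ lie in the same class for both values of $z$. Then the transform of $(\nu_I^z-\nu_J^z)*\phi$ is bounded by $2\eta$ on $[-\pi Q,\pi Q]$. By Fourier inversion, each of its at most $3LQ$ atoms has absolute mass at most $2\eta$. Hence $\operatorname{dist}(I,J)\le\tau$. The size of each list is therefore at most the square of the number of classes.

Finally, $H$, $Q$ and $1/\eta$ are $M^{O(1)}$, so $\Lambda=O(\ln M)$ and $U=O(a^{-1}\ln M)$. If $a\ge M^\delta$, then $U\le M^{-\delta/2}$ for large $M$, and the lists have size $M^{O(1+1/\delta)}$. All convolutions and table entries can be computed exactly in time polynomial in $M$ and the list size. Both time bounds follow. $\square$

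## 5 Special Cases

The hard instances use costs that are both random and finely graded. Removing either feature allows a small gap at every budget.

### 5.1 Bernoulli MP-BMABs

**Corollary 6** *Suppose all costs are multiples of $1/D$ for a given integer $D$. Then gap at most $\epsilon$ is achievable at every budget in time $\exp(O(D\ln^3(ND/\epsilon)))$. For Bernoulli costs, $D=1$ and the time is quasi-polynomial in $N/\epsilon$.*

*Proof.* Run Algorithm 1 with $a=1/(2D)$ and budget $B'=\lfloor DB\rfloor/D+a$. The budgets $B$, $B'$ and $B'-a$ admit exactly the same cost totals, so Theorem 4 gives the claim. $\square$

For $T=1$, the hard instances have $D=4\Gamma$, which is polynomial in $L$. By Theorem 2(b), the factor $D$ in the exponent cannot be replaced by a power of $\ln D$ unless NP has randomized quasi-polynomial-time algorithms.

### 5.2 Deterministic Costs

**Proposition 7** *If all costs are deterministic, a polynomial-time policy has gap at most 1 at every budget.*

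*Proof.* For each integer $t\le B/(L\lambda)$, consider the linear program
$$\max\sum_i\mu_i^rx_i\quad\text{s.t.}\quad\sum_ix_i=Lt,\quad\sum_i\mu_i^cx_i\le B,\quad0\le x_i\le t .$$
Whether a round will be credited is known when its super arm is chosen. So the expected reward of a policy is the expectation of this objective at its credited pull counts, and the best of these programs bounds $R^*(B)$.

An optimal vertex has either no fractional coordinates, or two whose sum is an integer. In the second case, round the cheaper arm up and the other down. This preserves feasibility and loses less than 1. Now list each arm $i$ consecutively $x_i$ times, and deal the list cyclically into $t$ rounds. Since $x_i\le t$, every round receives $L$ distinct arms. $\square$

## 6 Conclusion and Future Work

Under a standard assumption from parameterized complexity, the order of the greedy guarantee for MP-BMABs cannot be improved in polynomial time. After averaging over the budget, quasi-polynomial time removes almost the entire gap.

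Two questions remain. (1) Theorem 2 does not exclude, for each fixed $\epsilon$, a polynomial-time policy with gap $\epsilon L\varrho^*$ at every budget and horizon. It shows that, under the randomized ETH, the exponent must grow with $1/\epsilon$. (2) We do not know whether an average gap of $O(1+\varrho^*)$ is achievable in polynomial time.

## References

[Chan, 2010] T. M. Chan. A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry*, 43(3), 2010.

[Chen *et al.*, 2006] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.

[De, 2018] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018.

[Dean *et al.*, 2004] B. C. Dean, M. X. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. In *FOCS*, 2004.

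[Diakonikolas *et al.*, 2016] I. Diakonikolas, D. M. Kane, and A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. In *COLT*, 2016.

[Ding *et al.*, 2013] W. Ding, T. Qin, X.-D. Zhang, and T.-Y. Liu. Multi-armed bandit with budget constraint and variable costs. In *AAAI*, 2013.

[Downey and Fellows, 1995] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

[Kleinberg *et al.*, 1997] J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. In *STOC*, 1997.

[Krylov, 2000] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117, 2000.

[Kulik and Shachnai, 2010] A. Kulik and H. Shachnai. There is no EPTAS for two-dimensional knapsack. *Information Processing Letters*, 110(16), 2010.

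[Li and Deshpande, 2011] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*, 2011. Full version: arXiv:1012.3189.

[Li and Yuan, 2013] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

[Liu, 2026] Y. Liu. A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685, 2026.

[Sankararaman and Slivkins, 2018] K. A. Sankararaman and A. Slivkins. Combinatorial semi-bandits with knapsacks. In *AISTATS*, 2018.

[Tran-Thanh *et al.*, 2012] L. Tran-Thanh, A. Chapman, A. Rogers, and N. R. Jennings. Knapsack based optimal policies for budget-limited multi-armed bandits. In *AAAI*, 2012.

[Xia *et al.*, 2016] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu. Budgeted multi-armed bandits with multiple plays. In *IJCAI*, 2016.

[Zhou and Tomlin, 2018] D. P. Zhou and C. J. Tomlin. Budget-constrained multi-armed bandits with multiple plays. In *AAAI*, 2018.

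## Appendix

### A Proof of Theorem 1

(1) *Upper bound.* Put $\theta_i=\mu_i^r-\varrho^*\mu_i^c$, and number the arms so that $\theta_1\le\dots\le\theta_K$. Fix a policy. In each round, reveal its arms one at a time in increasing order. Stop permanently after the first arm that takes the total cost above $B$.

Let $\chi_{t,i}$ indicate that arm $i$ is revealed at round $t$. It depends only on the policy's randomness, earlier rounds and lower-numbered arms, so it is independent of $(r_i(t),c_i(t))$.

Every super arm has $\theta$-sum at most zero. The arms revealed in a round form a prefix in sorted order, so their $\theta$-sum is also at most zero. Every credited reward is revealed, and the revealed costs total at most $B+1$. The expected reward is therefore at most
$$\mathbb E\sum_{t,i}\chi_{t,i}\mu_i^r\le\varrho^*\,\mathbb E\sum_{t,i}\chi_{t,i}\mu_i^c=\varrho^*\,\mathbb E\sum_{t,i}\chi_{t,i}c_i(t)\le(B+1)\varrho^* .$$
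Fact 1 now gives the bound on the gap.

(2) *Tightness.* Let $1/2<\gamma<\beta<1$ and $0<\zeta<1$. Take the following arms:

- $L$ arms whose reward and cost both equal $\beta$;
- one arm with $(r,c)=(\gamma^2,0)$ or $(0,\gamma)$, each with probability $1/2$;
- $L-1$ arms with $(r,c)=(1/2,1)$ with probability $\zeta$, and $(0,0)$ otherwise.

The first $L$ arms form the unique $I_*$, and $\varrho^*=1$. The greedy policy earns nothing when $B<L\beta$.

Consider always pulling the other $L$ arms. If $\zeta$ were zero, this policy would earn $\gamma^2$ for each free outcome before the $(\lfloor B/\gamma\rfloor+1)$-th costly one. That is $\gamma^2(\lfloor B/\gamma\rfloor+1)$ in expectation. For $\zeta>0$, the contribution of round $t$ is at least $(1-\zeta)^{(L-1)t}$ times its value at $\zeta=0$. Monotone convergence gives
$$\liminf_{\zeta\to0}R^*(B)\ge\gamma^2(\lfloor B/\gamma\rfloor+1).$$
At $B=L\gamma$ the right side is $\gamma^2(L+1)$, and letting $\gamma\to1$ proves tightness.

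The right side is also at least $\gamma B$. So the gap averaged over $B\in[0,L]$ has lower limit at least $\gamma L/2-L(1-\beta)$, which tends to $L/2$ as $\gamma\to1$. $\square$

### B Proof of Lemma 3

Write $Y_S=\sum_{v\in S}Y_v$, and let $W$ be the number of rebates in $S$. All $\ell_v$ and $w_v$ lie in $(A,2A)$. The former are even and the latter are odd. Note that $k\ge3$ and $kq\le1/64$.

(1) *Sets with $|S|=k$.* If $W=0$, then $Y_S>0$. If $W\ge2$, then $Y_S\le(k-2)(Z+2A)-2(k-1)Z<0$.

Suppose that $u$ is the only rebate. The multiples of $Z$ cancel, and $Y_S$ equals $-w_u$ plus the sum of $\ell_v$ over the surcharges. With no surcharge it is negative, and with two or more it is positive. With exactly one, at $v$, it equals $\ell_v-w_u\ne0$. Thus $Y_S$ is never zero, and
$$\mathbb P\{Y_S<0\}=\pi_0+\kappa\sum_{u\ne v}\mathbb P\{\ell_v<w_u\},$$
where the sum is over ordered pairs in $S$ and
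$$\pi_0=\mathbb P\{W\ge2\}+\mathbb P\{W=1\}(1-p)^{k-1},\qquad\kappa=q(1-q)^{k-1}p(1-p)^{k-2}.$$
Neither number depends on $S$, and $\kappa\ge qp/2=m^2\omega$.

If $u$ and $v$ draw different positions, the order of those positions decides the comparison. Hence
$$\mathbb P\{\ell_v<w_u\}=\frac{\binom m2+|\{j:\alpha_v(j)\le\beta_u(j)\}|}{m^2}\le\frac{m+1}{2m}.$$
Define $\pi=\pi_0+\kappa k(k-1)(m+1)/(2m)$. By (2), a certificate attains $\pi$, and every other $k$-set falls short by at least $\kappa/m^2\ge\omega$. Also $\pi_0\le\pi-\omega$, and $\pi\le\pi_0+\kappa k(k-1)\le\mathbb P\{W\ge1\}\le kq$.

For the remaining cases we record that
$$\pi_0\ge1-(1-q)^k-k^2pq=1-(1-q)^{k-1}+q\big[(1-q)^{k-1}-\tfrac12\big]\ge1-(1-q)^{k-1}.\tag{7}$$

(2) *Sets with $0<|S|<k$.* The event $Y_S\le0$ requires a rebate. By (7), its probability is at most $\pi_0$.

(3) *Sets with $h=|S|>k$.* We have $Y_S\ge Z\big(h-W(k+1/k)\big)$. So $Y_S\le0$ requires $W\ge W_0=\max\{2,\lceil h/(2k)\rceil\}$. This has probability at most
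$$\binom h{W_0}q^{W_0}\le\Big(\frac{3hq}{W_0}\Big)^{W_0}\le(6kq)^2\le\frac{18}{32}kq .$$
On the other hand, (7) gives $\pi_0\ge(k-1)q(1-q)^{k-2}\ge\frac23\cdot\frac{63}{64}kq=\frac{21}{32}kq$. $\square$

### C Proof of Lemma 5

Expanding the logarithm of a Fourier transform on short intervals follows the covering argument of [Diakonikolas *et al.*, 2016] for sums of integer random variables.

Let $F=\prod_if_i$ be one of the products, and fix a real $u_0$. On the complex disc $|u-u_0|\le1/4$, each factor satisfies $|f_i(u)-f_i(u_0)|\le e^{1/4}-1<0.3$.

A factor with $|f_i(u_0)|<1/2$ is therefore bounded by 1 on the disc. Every other factor has an analytic logarithm there, of modulus at most $|\operatorname{Log}f_i(u_0)|+\ln(1/0.4)<5$. So
$$F=Pe^S,$$
where $P$ and $S$ are analytic on the disc, $|P|\le1$ and $|S|\le5L$. At real points we also have $\operatorname{Re}S\le0$. The exponential is 1-Lipschitz on the left half-plane, so two such products satisfy
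$$|F-F'|\le|P-P'|+|S-S'|\tag{8}$$
at the real points of the disc.

Now fix $\rho\le1/8$ and consider the interval $|u-u_0|\le\rho$. Expand each of $P$ and $S$ as $\sum_jb_j(4(u-u_0))^j$. Cauchy's estimate gives $|b_j|\le5L$. Put
$$j_0=\big\lceil\ln(80L/\eta)/\ln(1/(4\rho))\big\rceil .$$
On the interval, the terms with $j\ge j_0$ total at most $10L(4\rho)^{j_0}\le\eta/8$ in modulus.

Classify $F$ by rounding down the real and imaginary parts of the first $j_0$ coefficients of both series to multiples of $\eta/16$. Within a class, corresponding coefficients differ by at most $\eta/8$. Since $4\rho\le1/2$, each difference on the right of (8) is at most $\eta/4+2(\eta/8)=\eta/2$. There are $\exp(O(j_0\Lambda))$ classes.

For the first bound, cover $[-U,U]$ by $\lceil8U\rceil$ intervals with $\rho=1/8$, and take the common refinement of their partitions. For the second, use the single interval with $u_0=0$ and $\rho=U$, noting that $\ln(1/(4U))\ge\frac13\ln(1/U)$. $\square$
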